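\documentclass[10pt,reqno]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,mathtools,stmaryrd}
\usepackage{hyperref}
\usepackage[a4paper,top=3cm,bottom=3cm,left=2.5cm,right=2.5cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\allowdisplaybreaks

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Y}{\mathcal Y}
\newcommand{\ii}[2]{\llbracket #1,#2\rrbracket}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title[Optimal Depth for Memorization by Narrow Networks]{The Optimal Depth for Finite Sample Memorization by Narrow ReLU Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine, to first order, the depth that a ReLU multilayer perceptron of prescribed width needs in order to memorize an arbitrary dataset. Hern\'andez and Zuazua proved that width $2$ and depth $2N+4M-1$ suffice for any $N$ distinct points of $\R^d$ with labels in $\{0,\dots,M-1\}$. We show that, for $2\le M\le N$, the optimal depth in their theorem lies between $N/8$ and $N/8+O(\sqrt{N\log M})$. No separation or genericity of the data is assumed.

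More generally, for every fixed width $w\ge2$, the optimal depth is asymptotic to $N/(2w^2)$ for classification and to $N/w^2$ for arbitrary nonnegative real labels.

The main ingredient is a local simultaneous controllability result in which each layer steers $w^2$ points, one for each of its parameters modulo rescaling. A binary search carried out by the network makes this local statement global.
\end{abstract}

\maketitle
\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction and main results}

\subsection{Motivation and summary of the main results}
A network \emph{memorizes} a dataset $\{x_i,y_i\}_{i=1}^N$ if its input-output map $\phi$ satisfies
\begin{align}\label{eq:memorize}
\phi(x_i)=y_i,\qquad i=1,\dots,N.
\end{align}
If the layers are regarded as time steps and their parameters as controls, \eqref{eq:memorize} asks for one control that steers $N$ initial states to $N$ targets. The width is then the dimension of the state space, and the depth is the control time.

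Hern\'andez and Zuazua \cite[Theorem 1.1]{HZ} proved that ReLU networks of width $2$ and depth $2N+4M-1$ memorize every dataset of $N$ distinct points with labels in $\{0,\dots,M-1\}$, and that width $1$ is insufficient. Their theorem is thus optimal in the width. They leave open the optimality of the depth, and they ask how depth can be traded for width \cite[Section 7, item (3)]{HZ}. This paper answers both questions to first order, for networks of any fixed width.
\begin{itemize}
\item At width $2$, the optimal depth is $(\frac18+o(1))N$, uniformly in $d$ and in $2\le M\le N$. In the worst case, a layer with two neurons accounts for eight data points and no more.
\item At any fixed width $w\ge2$, the optimal depth is $(1+o(1))N/(2w^2)$.
\item If the labels are arbitrary nonnegative numbers, the optimal depth is asymptotically twice as large. At width $2$ it is $N/4+O(\sqrt N)$.
\end{itemize}

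\subsection{Problem formulation}
We use the architecture of \cite{HZ}. Let $\sigma(t)=\max\{0,t\}$, acting on vectors coordinatewise, and consider
\begin{align}\label{eq:net}
\begin{cases}
x^j=\sigma(W_jx^{j-1}+b_j),& j\in\{1,\dots,L\},\\
x^0=x\in\R^d,
\end{cases}
\end{align}
with $W_j\in\R^{d_j\times d_{j-1}}$, $b_j\in\R^{d_j}$ and $d_0=d$. The \emph{depth} is $L$, the \emph{width} is $\max_{1\le j\le L}d_j$, and the input-output map is $\phi(x)=x^L$. Unless stated otherwise, $d_L=1$.

For $\Y\subset\R_+=[0,\infty)$, let $L_w(N,\Y)$ be the least $L$ such that every dataset $\{x_i,y_i\}_{i=1}^N\subset\R^d\times\Y$ with distinct $x_i$ is memorized by a network of width at most $w$ and depth at most $L$. This number does not depend on $d$ (see Section \ref{sec:geometry}). We abbreviate
\[
L_w(N,M):=L_w(N,\{0,\dots,M-1\}).
\]
In this notation, the theorem of \cite{HZ} reads $L_2(N,M)\le 2N+4M-1$.

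\subsection{Statement of the main results and strategies of the proofs}

\subsubsection{Classification} Our main result is the following.

\begin{theorem}[Optimal depth for classification]\label{th:main}
There is an absolute constant $C$ such that, for all integers $w,N,M\ge2$,
\begin{align}\label{eq:main}
\frac{N}{2w^2}\le L_w(N,M)\le\frac{N}{2w^2}+C\left(\sqrt{N\log M}+\sqrt M+w^2\log N\right).
\end{align}
In particular, for $2\le M\le N$,
\[
\frac N8\le L_2(N,M)\le\frac N8+O\big(\sqrt{N\log M}\big).
\]
\end{theorem}

\begin{remark}
We record the scope of this statement.
\begin{itemize}
\item The architecture and the assumptions on the data are those of \cite[Theorem 1.1]{HZ}. Asymptotically, the depth given there is divided by $16$ when $M=o(N)$ and by $48$ when $M=N$.
\item The width may grow. If $M\le N$ and $w=o((N/\log N)^{1/4})$, then $w^2L_w(N,M)\sim N/2$.
\item We have not optimized $C$. For small $N$, the elementary bound $L_2(N,\R_+)\le N-1$ of Remark \ref{rem:baseline} is better than \eqref{eq:main}.
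\item One step of the construction uses a fixed point theorem. We do not estimate the size of the parameters.
\end{itemize}
\end{remark}

\emph{Strategy of proof of Theorem \ref{th:main}.} Labels can be assigned cheaply to equally spaced points. The expensive task is to pull apart points whose mutual distances lie on arbitrarily many scales. We proceed in four stages.
\begin{enumerate}
\item \textbf{Preconditioning.} The data are projected onto a line and packed into tiny clusters around consecutive integers.
\item \textbf{Local control.} Given $n$ such clusters, we show that one chosen point of each can be moved to a prescribed nearby position with about $n/w^2$ layers.
\item \textbf{Sorting.} We move the median of every cluster to a known position. A periodic map, which needs only $O(\sqrt n)$ layers, then splits each cluster into its lower half, its median and its upper half. We repeat this until all points are isolated. About $N/2$ points serve as medians.
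\item \textbf{Labelling.} The points are rounded to distinct integers, and their labels are read off by digit extraction.
\end{enumerate}
The lower bound is a dimension count.

\subsubsection{General labels} The same construction solves the interpolation problem.

\begin{theorem}[Optimal depth for real labels]\label{th:real}
There is an absolute constant $C$ such that, for all integers $w,N\ge2$,
\[
\frac N{w^2}\le L_w(N,\R_+)\le\frac N{w^2}+C\left(\sqrt N+w^2\log N\right).
\]
\end{theorem}

\emph{Strategy of proof of Theorem \ref{th:real}.} When a median is moved, its label can be stored in the fractional part of its new position at no extra cost. After one more round of sorting, every point has been a median.

\begin{corollary}[Prescribed label values]\label{cor:labels}
Let $w\ge2$ and $2\le M\le N$.
\begin{enumerate}
\item[(a)] There is an absolute constant $C$ such that, for every $\Y\subset\R_+$ with $M$ elements,
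\[
\frac{N}{2w^2}\le L_w(N,\Y)\le\frac{N+2M}{2w^2}+C\left(\sqrt{N\log M}+w^2\log N\right).
\]
\item[(b)] If the labels take $M$ values in $\R_+^{d'}$ and $w\ge d'+1$, then any $N$ distinct points can be memorized with $d_L=d'$, width at most $w$ and depth at most $L_w(N,M)+M-1$.
\end{enumerate}
\end{corollary}

\subsection{Related work}
We group earlier results by their assumptions on the data.
\smallbreak

\noindent{\bf Arbitrary data:} The closest work is \cite{HZ}, which also estimates the norms of its parameters and applies these estimates to regularized training. Park, Yun, Lee and Shin \cite{PYLS} showed that piecewise linear functions on an interval can be realized at width $2$. Used for interpolation, this takes about one layer per point, which is the best earlier upper bound at width $2$ that we know of. For larger widths, the order $N/w^2$ is known. The spline representation of Daubechies, DeVore, Foucart, Hanin and Petrova \cite[Theorem 3.1]{DDFHP} applies to $w\ge4$ and gives depth about $12N/w^2$ when $w$ is large. See also \cite[Section 5.2]{YLW} and \cite{YSJ}.

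In the opposite direction, Sontag \cite{Sontag97} proved that certain analytic families with $P$ parameters fail to shatter an open set of samples of size $2P+2$, with a slightly weaker result for piecewise analytic families. Siegel \cite{Siegel} showed that ReLU networks need a number of parameters linear in $N$ as soon as the separation of the data is allowed to be exponentially small in $N$. Our lower bound is Sontag's argument with the rescaling symmetries factored out.
\smallbreak

\noindent{\bf Separated data:} A lower bound on the distances between the points permits sublinear depth. Up to logarithmic factors, which involve the separation, depth $N^{2/3}$ suffices at width $3$ \cite{PLYS} and depth $\sqrt N$ suffices at width $12$ \cite{VYS}. Yang and Yang \cite{YY} obtain networks with $w^2L^2\log w=O(N(\log\delta^{-1}+\log M))$ for $\delta$-separated points in the unit ball. These estimates degenerate as the separation tends to zero, so they do not bound $L_w(N,M)$.
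\smallbreak

\noindent{\bf Functional dimension:} Grillo and Mont\'ufar \cite{GM} proved that, if the input and hidden layers have width at least two, the functional dimension of a ReLU architecture equals the number of parameters minus the number of hidden neurons. This is $w^2$ per layer at width $w$. Their theorem concerns the rank of a Jacobian at suitably chosen inputs. Here the inputs are given, possibly collinear and arbitrarily close, and the targets are arbitrary.

\subsection{Our contribution}
The new results are the upper bounds of Theorems \ref{th:main} and \ref{th:real}, whose leading constants match the dimension count at every fixed width, including the minimal one. They rest on Proposition \ref{prop:local} and on the search procedure of Section \ref{sec:sorting}.

Several auxiliary devices are borrowed: the initial projection and the division into sorting and labelling stages \cite{HZ}, the narrow realization of piecewise linear functions \cite{PYLS}, iterated maxima and minima of affine functions \cite{HS}, folding \cite{Telgarsky}, and digit extraction \cite{BMM}, applied to groups of labels as in \cite{VYS}. The idea of gaining a factor $2$ by placing a data point on a steep transition goes back to work of Sontag on shallow sigmoidal networks \cite{Sontag92}. All of these devices are proved below in the form in which we use them.

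\subsection{Outline}
Section \ref{sec:prelim} collects elementary constructions, and Section \ref{sec:example} explains the method at width $2$. Theorem \ref{th:main} is proved in Section \ref{sec:proof}, except for the digit extraction lemma, whose proof is in Appendix \ref{app:digits}. Section \ref{sec:real} treats general labels, and Section \ref{sec:open} lists open problems.

\subsection{Notation}
\begin{itemize}
\item $\ii ab$ is the set of integers in $[a,b]$.
\item $C$ and the constants implied by $O(\cdot)$ are absolute.
\item $e_1,\dots,e_w$ is the canonical basis of $\R^w$. We write $\Lambda(u)=u_1+\dots+u_w$ and $H_i=\{u\in\R^w:u_i=0\}$.
\item A \emph{piecewise linear} map on $\R$ is continuous and affine between finitely many breakpoints. A map prescribed to be affine on each of $k$ disjoint closed intervals is extended to $\R$ by interpolating across the gaps and continuing the two outer pieces. The extension has at most $2k-2$ breakpoints.
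\end{itemize}

\section{Preliminaries}\label{sec:prelim}

\subsection{Reduction to the line and blocks of layers}\label{sec:geometry}
Given distinct $x_1,\dots,x_N\in\R^d$, choose $\nu$ outside the finitely many hyperplanes $(x_i-x_k)^\perp$, $i\ne k$. The numbers $\nu\cdot x_i$ are distinct, and the map $x\mapsto\nu\cdot x$ can be absorbed into $W_1$. Conversely, the restriction of a network to a line is a network with one input. Hence $L_w(N,\Y)$ is independent of $d$, and we take $d=1$ from now on.

A \emph{block of width $w$ and cost $\ell\ge0$} is a map
\[
A_{\ell+1}\circ\sigma\circ A_\ell\circ\dots\circ\sigma\circ A_1,
\]
where the $A_j$ are affine and each $\sigma$ acts in dimension at most $w$. We say that a map on a bounded set \emph{has cost $\ell$ at width $w$} if it agrees there with such a block. We will use three facts without further mention.
\begin{itemize}
\item Affine maps cost nothing, and costs add under composition.
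\item A scalar block of cost $\ell$ that sends the data to their nonnegative labels yields, after a final application of $\sigma$, a memorizing network \eqref{eq:net} of depth $\ell+1$.
\item A neuron can \emph{carry} a bounded quantity $t$ through a layer, since $t=\sigma(t+c)-c$ for large $c$.
\end{itemize}

\subsection{Three elementary lemmas}
The first lemma is a version of the construction in \cite{PYLS}.

\begin{lemma}[Accumulation]\label{lem:acc}
Let $G:\R\to\R^k$ be piecewise linear with $p$ breakpoints. On any bounded subset of $\R^k\times\R$, the map $(a,y)\mapsto a+G(y)$ has cost at most $p$ at width $k+1$.
\end{lemma}

\begin{proof}
The case $p=0$ is trivial. Otherwise write $G(y)=\alpha+\beta y+\sum_{j=1}^pc_jg_j$, where $g_j=\sigma(y-t_j)$ and $t_1<\dots<t_p$. In layer $j$, one neuron holds $g_j$ and the other $k$ carry $a_j=a+\alpha+\beta y+\sum_{i<j}c_ig_i$. This is possible because
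\[
g_{j+1}=\sigma\big(g_j-(t_{j+1}-t_j)\big),\qquad a_{j+1}=a_j+c_jg_j.
\]
The output is $a_p+c_pg_p$.
\end{proof}

\begin{remark}\label{rem:baseline}
The piecewise linear interpolant of $N\ge2$ points has at most $N-2$ breakpoints. Therefore $L_2(N,\R_+)\le N-1$.
\end{remark}

The second lemma shows that repeating a pattern has an additive cost instead of a multiplicative one.

\begin{lemma}[Repetition]\label{lem:rep}
Let $k,m\ge1$ be integers, let $I_0\subset(-\infty,m+\frac14]$ be a bounded interval, and let $I_a=[am+\frac34,(a+1)m+\frac14]$ for $a\in\ii1{k-1}$. If $G:\R\to\R$ is piecewise linear with $p$ breakpoints, then the map
\[
s\mapsto am+G(s-am),\qquad s\in I_a,\quad a\in\ii0{k-1},
\]
has cost at most $2k+p$ at width $2$.
\end{lemma}

\begin{proof}
Set $g_0=0$ and
\[
g_a(s)=\min\Big\{a,\ \max\big\{g_{a-1}(s),\,2a(s-am-\tfrac14)\big\}\Big\},\qquad a\in\ii1{k-1}.
\]
The function $2a(s-am-\frac14)$ is nonpositive on $I_{a'}$ for $a'<a$, and it is at least $a$ on $I_{a'}$ for $a'\ge a$. By induction, $g_a=\min\{a,a'\}$ on $I_{a'}$. We have $\max\{g,f\}=f+\sigma(g-f)$ and $\min\{g,f\}=f-\sigma(f-g)$. So, while one neuron carries $s$, the other computes a maximum or a minimum with an affine function of $s$ in one layer. Thus $s\mapsto(s,g_{k-1}(s))$ has cost at most $2k$. It remains to apply Lemma \ref{lem:acc} to the pair $(mg_{k-1}(s),\,s-mg_{k-1}(s))$.
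\end{proof}

\begin{lemma}[Rounding, splitting and folding]\label{lem:tools}
Let $n\ge1$ and $p\ge0$ be integers, and let $0<\rho<\frac18$. The following hold at width $2$.
\begin{enumerate}
\item[(a)] Rounding to the nearest integer has cost at most $4\lceil\sqrt n\rceil$ on $\bigcup_{v=1}^n[v-\frac14,v+\frac14]$.
\item[(b)] There is a block $D$ of cost at most $8\lceil\sqrt n\rceil$ such that $D(s)=s-n$ on $[-n,\frac14]$ and, for $v\in\ii1n$,
\[
D(v+t)=\begin{cases}
v+t,&-\frac14\le t\le-\rho,\\
v+t-n,&0\le t\le\rho,\\
v+t+n,&2\rho\le t\le\frac14.
\end{cases}
\]
\item[(c)] The function $\dist(\cdot,\Z)$ has cost at most $p+1$ on $[0,2^p]$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a) and (b), apply Lemma \ref{lem:rep} with $k=m=\lceil\sqrt n\rceil$ and $I_0=[-n,m+\frac14]$, taking for $G$ the desired map with $v$ restricted to $\ii1m$. This $G$ is prescribed on $m$ intervals in case (a) and on $3m+1$ intervals in case (b). It therefore has at most $2m$ and $6m$ breakpoints, respectively.

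For (c), let $j\ge0$ be an integer. The map $t\mapsto\min\{t,2^j-t\}$ has one breakpoint, sends $[0,2^j]$ to $[0,2^{j-1}]$, and preserves the distance to $\Z$. Compose these maps for $j=p,p-1,\dots,0$.
\end{proof}

\section{Sketch of the proof of Theorem \ref{th:main}: An example}\label{sec:example}

This section is informal and is not used in the proofs. It explains the two factors in $8=2\cdot4$.
\smallbreak

\noindent\textbf{1) Two points for each exact condition.} Take seven points $x_1<\dots<x_7$ and contract them into a tiny neighbourhood of $1$. Translate them so that $x_4$ lies exactly at $1$, and apply the map $D$ of Lemma \ref{lem:tools} with $n=1$ and small $\rho$. Now $x_4$ is at $0$, the points $x_1,x_2,x_3$ are near $1$, and $x_5,x_6,x_7$ are near $2$. Adjust the two clusters so that $x_2$ lies exactly at $1$ and $x_6$ exactly at $2$, and apply $D$ with $n=2$. The outcome is
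\[
\begin{array}{c|ccccccc}
\text{point}&x_4&x_2&x_6&x_1&x_5&x_3&x_7\\ \hline
\text{nearest integer}&-2&-1&0&1&2&3&4
\end{array}
\]
Three exact conditions have separated seven points, whatever their initial distances were.
\smallbreak

\noindent\textbf{2) Four exact conditions for each layer.} To adjust many clusters at once, we put half of them on each of the positive half-axes of $\R^2$ and apply layers close to the identity:
\[
u\mapsto\sigma\left(\begin{pmatrix}1-\eta\beta&\eta\alpha\\ \eta\beta&1-\eta\alpha\end{pmatrix}u+\eta\begin{pmatrix}c\\c'\end{pmatrix}\right),\qquad 0<\eta\ll1.
\]
A point on the axis $u_1=0$ is pushed in the normal direction by $\eta(\alpha u_2+c)$, and a point on the axis $u_2=0$ by $\eta(\beta u_1+c')$. The columns of the matrix sum to one. Apart from a known constant, $u_1+u_2$ therefore changes only when a point is pushed out of the quadrant and $\sigma$ brings it back.

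To first order in $\eta$, the total change after $\ell$ layers is, on each axis, the maximum of $0$ and $\ell$ freely chosen affine functions. Each of these functions can be made maximal at two clusters, where its values can be tuned independently. One layer thus adjusts four clusters.

\section{Proof of Theorem \ref{th:main}}\label{sec:proof}

We start with the local control result, because its tolerance determines how the data must be preconditioned. Sections \ref{sec:local}--\ref{sec:sorting} apply to arbitrary labels $y_i\ge0$.

\subsection{Local simultaneous control}\label{sec:local}

\begin{proposition}\label{prop:local}
For all integers $w\ge2$ and $n\ge1$, there is $\varepsilon=\varepsilon(n,w)\in(0,\frac1{64}]$ with the following property. Given any $\theta_v,\theta'_v\in[-\varepsilon,\varepsilon]$, $v\in\ii1n$, there is a block $T:\R\to\R$ of width $w$ and cost at most
\[
\frac n{w^2}+11\sqrt n+10w^2
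\]
such that
\begin{enumerate}
\item[(i)] $T(s)=s$ for $s\in[-n,\frac14]$;
\item[(ii)] $T(v+\theta_v)=v+\theta_v'$ for $v\in\ii1n$;
\item[(iii)] on each interval $[v-\varepsilon,v+\varepsilon]$, $v\in\ii1n$, all difference quotients of $T$ lie in $[\frac13,3]$.
\end{enumerate}
\end{proposition}

\begin{proof}
Set
\[
m=\lceil\sqrt n\rceil,\qquad \ell=m\Big\lceil\frac n{w^2m}\Big\rceil,\qquad V=2\ell w(w-1).
\]
Then $n\le w^2\ell$ and $\ell\le n/w^2+m$. Put $\theta_v=\theta'_v=0$ for $n<v\le w^2\ell$. The constants $\kappa,K,\eta,\varepsilon$ below are chosen in this order and depend only on $n$ and $w$.
\medbreak

\noindent{\bf Step 1 (Placing the points on the faces of the orthant).}
Each $v\in\ii1V$ can be written uniquely as $v=2\ell q+\tau(v)$, with $0\le q<w(w-1)$ and $\tau(v)\in\ii1{2\ell}$. It then lies in the interval $J_q$, where
\[
J_0=[-n,2\ell+\tfrac14],\qquad J_q=[2\ell q+\tfrac34,\,2\ell(q+1)+\tfrac14]\quad\text{for }1\le q<w(w-1).
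\]
The increasing bijection $R(s)=s+\sigma(s-2\ell w)$ of $\R$ maps $\ii1{w^2\ell}$ onto
\[
S=\{v\in\ii1V:\ v\le2\ell w\ \text{ or }\ v\text{ is even}\}.
\]
Both $R$ and $R^{-1}$ have one breakpoint.

List the ordered pairs of distinct elements of $\ii1w$ as $(i_q,k_q)$, $0\le q<w(w-1)$, in such a way that $i_q=q+1$ for $q<w$. Let $\bar e_i=\frac1{w-1}\sum_{k\ne i}e_k$, and define
\[
\gamma(s)=e_{k_q}+(s+n+w)\,\bar e_{i_q},\qquad s\in J_q.
\]
For $s\in J_q$, the coordinate $i_q$ of $\gamma(s)$ is zero, all other coordinates are at least $1$, and
\begin{align}\label{eq:sum}
\Lambda(\gamma(s))=s+n+w+1.
\end{align}

To compute $\gamma$, note that $\gamma=\sigma\circ\tilde\gamma$, where $\tilde\gamma(s)=\gamma(s)-(s+n+w+1)e_{i_q}$ on $J_q$. The map $\tilde\gamma$ is affine on each of the $w(w-1)$ intervals $J_q$, and its coordinates sum to zero. Lemma \ref{lem:acc} computes its first $w-1$ coordinates at width $w$, and these determine the last one linearly. Hence $\gamma$ has cost at most $2w(w-1)-1$ at width $w$.
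\medbreak

\noindent{\bf Step 2 (Affine functions on the faces).}
Partition $S$ into the sets
\[
S_{i,j}=\big\{v\in S:\ \gamma(v)\in H_i,\ \tau(v)\in\{2j-1,2j\}\big\},\qquad i\in\ii1w,\ j\in\ii1\ell.
\]
The set $S_{i,j}$ has $w$ elements: two in $J_{i-1}$, and one in each of the other $w-2$ intervals $J_q$ with $i_q=i$.

An affine function $f(u)=c+\sum_{k\ne i}\alpha_ku_k$ on $H_i$ satisfies $f(e_k+t\bar e_i)=\bar\alpha t+(c+\alpha_k)$ for $k\ne i$, where $\bar\alpha$ is the mean of the $\alpha_k$. The linear map $(c,(\alpha_k)_k)\mapsto(\bar\alpha,(c+\alpha_k)_k)$ is bijective. Choosing $f$ therefore amounts to choosing one common slope for $f\circ\gamma$ on the intervals $J_q$ with $i_q=i$, together with one intercept on each of them. It follows that $f$ can be given arbitrary values on $\gamma(S_{i,j})$ and is determined by them.

For $z\in\R^S$, let $f^z_{i,j}$ be the affine function on $H_i$ such that
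\[
f^z_{i,j}(\gamma(v))=\tau(v)^2+z_v,\qquad v\in S_{i,j},
\]
and put $f^z_{i,0}=0$. The coefficients of these functions are affine in $z$. For $z=0$, $j\ge1$, $i=i_q$ and $s=2\ell q+t\in J_q$, uniqueness gives
\[
f^0_{i,j}(\gamma(s))=(4j-1)t-2j(2j-1)=t^2-(t-2j+1)(t-2j).
\]
This is at most $t^2-2$ if $t$ is an integer other than $2j-1$ and $2j$. It is at most $-\frac54$ if $t\le\frac14$.

Choose $\kappa>0$ so small that $|f^z_{i_q,j}-f^0_{i_q,j}|\le\frac14$ on $\gamma(J_q)$ for all $q$, $j$ and all $z$ in the cube $Z=[-\kappa,\kappa]^S$. For $z\in Z$ we then have
\begin{align}
\max_{0\le j\le\ell}f^z_{i_q,j}(\gamma(v))&=\tau(v)^2+z_v,&&v\in S\cap J_q,\label{eq:max}\\
f^z_{1,j}(\gamma(s))&\le-1,&&s\in[-n,\tfrac14],\ j\in\ii1\ell.\label{eq:negative}
\end{align}
\medbreak

\noindent{\bf Step 3 (The controlling layers).}
For $j\in\ii1\ell$, define $B_j\in\R^{w\times w}$ and $c_j\in\R^w$ by
\begin{align}\label{eq:B}
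(B_ju+c_j)_i=f^z_{i,j-1}(u)-f^z_{i,j}(u)\quad\text{for }u\in H_i,\ i\in\ii1w,\qquad\text{and}\qquad\Lambda\circ B_j=0.
\end{align}
The first condition determines $c_j$ and the off-diagonal entries of $B_j$, and it does not involve the diagonal. The second says that each column sums to zero, and it determines the diagonal. Thus $B_j$ and $c_j$ exist and are affine in $z$.

For $\eta\in(0,1]$, consider the layers
\[
u^0=\gamma(s),\qquad u^j=\sigma\big(u^{j-1}+\eta(B_ju^{j-1}+c_j)\big),\quad j\in\ii1\ell,
\]
and the output
\[
F_z(s)=\Lambda(u^\ell)-\eta\sum_{j=1}^\ell\Lambda(c_j)-(n+w+1).
\]
On $\bigcup_qJ_q$, the map $F_z$ has cost at most $\ell+2w(w-1)-1$ at width $w$.

To analyze it, fix $q$, put $i=i_q$, and let $\sigma_i:\R^w\to\R^w$ apply $\sigma$ to the $i$-th coordinate only. For $(s,z,\eta)\in J_q\times Z\times[0,1]$, define $\omega^0=0$ and
\[
\tilde\omega^j=\omega^{j-1}+B_j\gamma(s)+c_j+\eta B_j\omega^{j-1},\qquad\omega^j=\sigma_i(\tilde\omega^j).
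\]
Since $\Lambda(\tilde\omega^j)=\Lambda(\omega^{j-1})+\Lambda(c_j)$ by \eqref{eq:B}, we have
\begin{align}\label{eq:Psi}
\Psi(s,z,\eta):=\Lambda(\omega^\ell)-\sum_{j=1}^\ell\Lambda(c_j)=\sum_{j=1}^\ell\big(\omega^j_i-\tilde\omega^j_i\big).
\end{align}
These functions are built from polynomials and $\sigma$, so they are Lipschitz on the compact set $J_q\times Z\times[0,1]$. Let $K\ge1$ bound, for all $q$, the absolute values and the Lipschitz constants of $\Psi$ and of all coordinates of the $\omega^j$.

We first evaluate $\Psi$ at $\eta=0$. Write $f_j=f^z_{i,j}(\gamma(s))$ and $\mu_j=\max\{f_0,\dots,f_j\}$. By \eqref{eq:B}, the $i$-th coordinate obeys the Lindley recursion $\omega^j_i=\sigma(\omega_i^{j-1}+f_{j-1}-f_j)$. Induction gives
\begin{align}\label{eq:lindley}
\tilde\omega^j_i=\mu_{j-1}-f_j,\qquad\omega^j_i=\mu_j-f_j\qquad(\eta=0).
\end{align}
The last sum in \eqref{eq:Psi} therefore telescopes to $\mu_\ell$, and \eqref{eq:max} yields
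\begin{align}\label{eq:Psi0}
\Psi(v,z,0)=\tau(v)^2+z_v,\qquad v\in S,\ z\in Z.
\end{align}

Now fix $\eta>0$ such that
\begin{align}\label{eq:eta}
\eta K\le\min\{\tfrac14,\tfrac\kappa2\},\qquad4\ell^2\eta\le\tfrac18.
\end{align}
We claim that $u^j=\gamma(s)+\eta\omega^j$ for all $j$. If this holds for $j-1$, then the argument of $\sigma$ in layer $j$ is $\gamma(s)+\eta\tilde\omega^j$. Its coordinates other than the $i$-th are at least $1-\eta K>0$, so $\sigma$ leaves them unchanged. Its $i$-th coordinate is $\eta\tilde\omega^j_i$, which $\sigma$ sends to $\eta\omega^j_i$. This proves the claim. With \eqref{eq:sum}, we obtain
\begin{align}\label{eq:F}
F_z(s)=s+\eta\Psi(s,z,\eta).
\end{align}
In particular, the difference quotients of $F_z$ on each $J_q$ lie in $[\frac34,\frac54]$.

Finally, let $s\in[-n,\frac14]$, so that $i=1$, and let $j\ge1$. By \eqref{eq:negative} and \eqref{eq:lindley}, $\omega^j_1\ge1$ at $\eta=0$. For our value of $\eta$ we thus have $\omega^j_1\ge1-\eta K>0$, which forces $\omega_1^j=\tilde\omega_1^j$. By \eqref{eq:Psi} and \eqref{eq:F},
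\begin{align}\label{eq:Fid}
F_z(s)=s,\qquad s\in[-n,\tfrac14],\ z\in Z.
\end{align}
\medbreak

\noindent{\bf Step 4 (Removing the quadratic term).}
Let $k=V/m$, and write $v\in\ii1V$ as $v=am+b$ with $a\in\ii0{k-1}$ and $b\in\ii1m$. Since $m$ divides $2\ell$, we have $\tau(v)=\tau_a+b$, where $\tau_a\in[0,2\ell)$ depends only on $a$. Put $\lambda_v=1+2\eta\tau_a$. By \eqref{eq:eta}, $\lambda_v\in[1,\frac98]$ and $\eta\tau(v)^2\le\frac18$. We construct a block $U$ of width $2$ and cost at most $4k+2m$ such that
\begin{align}\label{eq:U}
U(s)=s\ \text{ on }[-n,\tfrac14],\qquad U\big(v+\eta\tau(v)^2+t\big)=v+\frac t{\lambda_v}\ \text{ for }v\in\ii1V,\ |t|\le\tfrac18.
\end{align}

Let $G(y)=y$ on $[-n,\frac14]$, and let $G(y)=y-\eta b^2$ on $[b-\frac14,b+\frac14]$ for $b\in\ii1m$. Lemma \ref{lem:rep} gives a block $U_1$ of cost at most $2k+2m$ that fixes every point of $[-n,\frac14]$ and sends $v+\eta\tau(v)^2+t$ to
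\[
v+\eta\big(\tau(v)^2-b^2\big)+t=am+\eta\tau_a^2+(1+2\eta\tau_a)b+t.
\]
This point is still within $\frac14$ of $v$. Let $U_2$ be the identity on $[-n,\frac14]$, and let
\[
U_2(s)=am+\frac{s-am-\eta\tau_a^2}{1+2\eta\tau_a}\qquad\text{on }[am+\tfrac34,(a+1)m+\tfrac14],\quad a\in\ii0{k-1}.
\]
By Lemma \ref{lem:acc}, $U_2$ has cost at most $2k$. The composition $U=U_2\circ U_1$ satisfies \eqref{eq:U}.
\medbreak

\noindent{\bf Step 5 (Reaching the targets exactly).}
Choose $\varepsilon\in(0,\frac1{64}]$ with $2K\varepsilon+5\varepsilon/\eta\le\kappa/2$. For $v=R(v_0)\in S$, define $\xi_v$ and $\xi'_v$ by
\[
R(v_0+\theta_{v_0})=v+\xi_v,\qquad R(v_0+\theta'_{v_0})=v+\xi'_v.
\]
Then $|\xi_v|,|\xi'_v|\le2\varepsilon$. Consider the continuous map $\Theta:Z\to\R^S$ given by
\[
\Theta(z)_v=\tau(v)^2+z_v-\Psi(v+\xi_v,z,\eta)+\frac{\lambda_v\xi'_v-\xi_v}{\eta}.
\]
By \eqref{eq:Psi0} and \eqref{eq:eta},
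\[
|\Theta(z)_v|\le K(2\varepsilon+\eta)+\frac{5\varepsilon}{\eta}\le\kappa.
\]
So $\Theta$ maps $Z$ into itself, and Brouwer's theorem provides a fixed point $z$. For this $z$, \eqref{eq:F} becomes
\begin{align}\label{eq:hit}
F_z(v+\xi_v)=v+\eta\tau(v)^2+\lambda_v\xi'_v,\qquad v\in S.
\end{align}
Moreover, if $v\in S$ and $|s-v|\le2\varepsilon$, then $F_z(s)=v+\eta\tau(v)^2+t$ with $|t|\le\frac98\cdot2\varepsilon+\frac54\cdot4\varepsilon\le\frac18$. Hence \eqref{eq:U} applies to $F_z(s)$.

Define
\[
T=R^{-1}\circ U\circ F_z\circ R.
\]
Property (i) follows from \eqref{eq:Fid} and \eqref{eq:U}, and (ii) follows from \eqref{eq:hit} and \eqref{eq:U}. On the intervals concerned, the difference quotients of $R$, $F_z$, $U$ and $R^{-1}$ lie in $[1,2]$, $[\frac34,\frac54]$, $[\frac89,1]$ and $[\frac12,1]$, respectively. This gives (iii).

For the cost, note that $k=2w(w-1)\lceil n/(w^2m)\rceil\le2\sqrt n+2w^2$ and $m\le\sqrt n+1$. The total is at most
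\[
2+\big(\ell+2w(w-1)-1\big)+(4k+2m)\le\frac n{w^2}+11\sqrt n+10w^2+4-2w,
\]
and $4-2w\le0$.
\end{proof}

\subsection{Preconditioning of the data}\label{sec:precond}
Let $N\ge2$ distinct points of $\R$ be given, with labels $y_i\ge0$. Set
\[
h=\lceil\log_2\sqrt N\rceil\ge1,\qquad r=\Big\lceil\frac N{2^h-1}\Big\rceil,\qquad N'=r(2^h-1),\qquad n_j=2^jr\quad(0\le j\le h).
\]
Then $r\le2\sqrt N+1$ and $N\le N'\le N+2\sqrt N$, and
\begin{align}\label{eq:counts}
\sum_{j<h}n_j=N',\qquad\sum_{j<h-1}n_j\le\frac{N'}2,\qquad\sum_{j<h}\sqrt{n_j}\le C\sqrt N.
\end{align}
Add $N'-N$ further distinct points with label $0$. Let $\varepsilon_*=\min_{j<h}\varepsilon(n_j,w)$, with $\varepsilon(\cdot,\cdot)$ as in Proposition \ref{prop:local}.

Divide the $N'$ points into $r$ runs of $2^h-1$ consecutive points. The convex hulls of the runs are disjoint. On the $v$-th hull, choose an increasing affine map whose image lies within $7^{-h}\varepsilon_*$ of the integer $v$. By Lemma \ref{lem:acc}, the resulting map has cost at most $2r$ at width $2$. It is injective on the data. Let $g>0$ be the least distance between two image points, and fix $\rho,\delta>0$ such that
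\begin{align}\label{eq:rho}
\rho\le7^{-h}\varepsilon_*,\qquad2\rho\le3^{-h}g,\qquad\delta\max_iy_i\le\rho.
\end{align}

\subsection{Data sorting}\label{sec:sorting}
For $j\in\ii0h$, we say that the data are \emph{in state $j$} if their current positions are as follows.
\begin{itemize}
\item There are $n_j$ clusters, each with $2^{h-j}-1$ points. For $v\in\ii1{n_j}$, the points of the $v$-th cluster are within $7^{j-h}\varepsilon_*$ of $v$, and their mutual distances are at least $3^{-j}g$.
\item The other $n_j-r$ points are \emph{retired}. A retired point with index $i$ lies at $v_i+\delta y_i$, where the $v_i$ are distinct elements of $\ii{r-n_j+1}0$.
\end{itemize}
After preconditioning, the data are in state $0$.

\begin{lemma}\label{lem:round}
If the data are in state $j<h$, then a block of width $w$ and cost at most $n_j/w^2+19\sqrt{n_j}+12w^2$ brings them to state $j+1$.
\end{lemma}

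\begin{proof}
Write $n=n_j$. Every cluster has an odd number of points. Let $v+\theta_v$ be the position of the median of the $v$-th cluster, and let $\theta'_v\in[0,\rho]$ be $\delta$ times its label. Both $|\theta_v|$ and $\theta'_v$ are at most $\varepsilon_*$, so Proposition \ref{prop:local} supplies a block $T$. This block fixes the retired points, since they lie in $[-n,\frac14]$.

A point of the $v$-th cluster is sent by $T$ to $v+t$, where
\[
|t|\le\rho+3\cdot2\cdot7^{j-h}\varepsilon_*\le7^{j+1-h}\varepsilon_*<\tfrac14.
\]
Within each cluster, $T$ preserves the order, and the new mutual distances are at least $3^{-j-1}g\ge2\rho$. The median has $t=\theta'_v\in[0,\rho]$. Hence $t\le-\rho$ for the points below it, and $t\ge2\rho$ for the points above it.

Now apply the block $D$ of Lemma \ref{lem:tools}(b). The lower half of the $v$-th cluster stays near $v$, and the upper half is translated to a neighbourhood of $v+n$. This produces $2n=n_{j+1}$ clusters of $2^{h-j-1}-1$ points, with the required radii and distances. The medians move to $v-n+\theta'_v$, where $v-n\in\ii{1-n}0$, and we retire them. The previously retired points are translated by $-n$, so their integers now lie in $\ii{r-2n+1}{-n}$. The data are therefore in state $j+1$.

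The cost of $D$ is at most $8\sqrt n+8\le8\sqrt n+2w^2$. Adding the cost of $T$ gives the stated bound.
\end{proof}

\subsection{Mapping to the labels}\label{sec:labels}
We now assume that $y_i\in\ii0{M-1}$. The following digit extraction lemma is proved in Appendix \ref{app:digits}.

\begin{lemma}\label{lem:digits}
Let $n\ge1$ and $M\ge2$. Every map $\ii1n\to\ii0{M-1}$ has cost at most $C(\sqrt{n\log M}+\sqrt M)$ at width $2$.
\end{lemma}

Precondition the data and apply Lemma \ref{lem:round} for $0\le j<h-1$. By \eqref{eq:counts}, the total cost is at most
\[
2r+\frac{N'}{2w^2}+C\sqrt N+12w^2h\le\frac N{2w^2}+C\big(\sqrt N+w^2\log N\big).
\]
In state $h-1$, every cluster is a single point. The $N'$ points are therefore within $\frac14$ of distinct elements of $\ii{r-n_{h-1}+1}{n_{h-1}}$, a set of $2n_{h-1}-r=N'$ consecutive integers. A translation followed by Lemma \ref{lem:tools}(a) maps them bijectively onto $\ii1{N'}$, at cost $O(\sqrt N)$. Lemma \ref{lem:digits} then sends each of these integers to the label of the corresponding data point. Adding the output layer proves the upper bound in \eqref{eq:main}.

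\subsection{Optimality of the depth}\label{sec:lower}
The next proposition completes the proof of Theorem \ref{th:main}. Its use of close pairs of points follows Sontag \cite{Sontag97}.

\begin{proposition}\label{prop:lower}
Let $w,N\ge2$. Then $L_w(N,\R_+)\ge N/w^2$, and $L_w(N,\Y)\ge N/(2w^2)$ for every $\Y\subset\R_+$ with at least two elements.
\end{proposition}

\begin{proof}
Consider the networks with one input, width at most $w$ and depth at most $L$. By appending identity layers and adding idle neurons, we may assume that the depth is exactly $L$ and that $d_1=\dots=d_{L-1}=w$.

The incoming weights and bias of a hidden neuron can be divided by any positive number without changing $\phi$, provided that its outgoing weights are multiplied by the same number. If all its incoming parameters vanish, its bias can be replaced by $-1$. Going through the layers $1,\dots,L-1$ in order, we can thus make one incoming parameter of every hidden neuron equal to $\pm1$. Hence each $\phi$ belongs to one of finitely many families parametrized by $\vartheta\in\R^P$. Here $P=2$ if $L=1$, and otherwise
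\[
P=2w+(L-2)(w^2+w)+(w+1)-(L-1)w=(L-2)w^2+2w+1.
\]
In both cases, $P\le Lw^2-1$.

Choose one of the families, and replace each scalar activation by either the identity or zero. Each of these finitely many choices $\pi$ gives a function $x\mapsto\alpha_\pi(\vartheta)x+\beta_\pi(\vartheta)$, where $\alpha_\pi$ and $\beta_\pi$ are polynomials. For a network with parameter $\vartheta$, the line is a finite union of closed intervals on each of which $\phi$ equals one of these functions.

If $n>P$, any $n$ rational functions of $P$ variables are algebraically dependent. Multiplying finitely many such relations, we find, for each finite set $\mathcal F$ of rational functions on $\R^P$, a nonzero polynomial $\Pi$ in $n$ variables such that
\begin{align}\label{eq:Pi}
\Pi(f_1(\vartheta),\dots,f_n(\vartheta))=0\quad\text{whenever }f_1,\dots,f_n\in\mathcal F\text{ are defined at }\vartheta.
\end{align}

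\emph{Real labels.} Suppose that $N>P$. Take $n=N$, and let $\mathcal F$ consist of the functions $k\alpha_\pi+\beta_\pi$ with $k\in\ii1N$. Then $\Pi(\phi(1),\dots,\phi(N))=0$ for every network under consideration. Some $y\in\R_+^N$ satisfies $\Pi(y)\ne0$, and these labels cannot be memorized at the points $1,\dots,N$. Therefore $L\ge L_w(N,\R_+)$ implies $N\le P\le Lw^2$.

\emph{Two labels.} Let $y'<y''$ belong to $\Y$, put $c=(y'+y'')/2$, and suppose that $n:=\lfloor N/2\rfloor>P$. Let $\mathcal F$ consist of the functions $(c-\beta_\pi)/\alpha_\pi$ with $\alpha_\pi\not\equiv0$. Since $\Pi\ne0$, there are numbers $s_1<s_1'<\dots<s_n<s_n'$ such that $\Pi$ has no zero in $\prod_k[s_k,s_k']$. Give each $s_k$ the label $y'$ and each $s_k'$ the label $y''$. If $N$ is odd, add one more point.

Suppose that $\phi$ memorizes this dataset, and let $t_k$ be the first point of $[s_k,s_k']$ at which $\phi=c$. Then $t_k>s_k$, and $\phi$ has nonzero slope immediately to the left of $t_k$. So $t_k=f_k(\vartheta)$ for some $f_k\in\mathcal F$. By \eqref{eq:Pi}, $\Pi(t_1,\dots,t_n)=0$, a contradiction. Therefore $L\ge L_w(N,\Y)$ implies $N\le2P+1\le2Lw^2$.
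\end{proof}

\section{Proof of the results for general labels}\label{sec:real}

\begin{proof}[Proof of Theorem \ref{th:real}]
The lower bound is contained in Proposition \ref{prop:lower}. For the upper bound, precondition the data as in Section \ref{sec:precond}, and apply Lemma \ref{lem:round} for all $0\le j<h$. By \eqref{eq:counts}, the cost is at most
\[
2r+\frac{N'}{w^2}+C\sqrt N+12w^2h\le\frac N{w^2}+C\big(\sqrt N+w^2\log N\big).
\]
In state $h$, all points are retired. The $i$-th point lies at $v_i+\delta y_i$, with $v_i\in\ii{1-N'}0$ and $0\le\delta y_i<\frac12$ by \eqref{eq:rho}. The map $s\mapsto\delta^{-1}\dist(s+N',\Z)$ sends it to $y_i$, and this map has cost $O(\log N)$ by Lemma \ref{lem:tools}(c). Adding the output layer finishes the proof.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:labels}]
Number the label values from $0$ to $M-1$. A network of depth at most $L_w(N,M)$ sends each data point to the number of its label. For (a), follow it by the network of Theorem \ref{th:real} for the $M$ points $0,\dots,M-1$. The lower bound comes from Proposition \ref{prop:lower}. For (b), follow it instead by the piecewise linear curve through the $M$ label values. This curve has at most $M-2$ breakpoints, so Lemma \ref{lem:acc} realizes it at width $d'+1$ with at most $M-1$ layers, the output layer included.
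\end{proof}

\section{Further comments and open problems}\label{sec:open}

At every fixed width $w\ge2$, the leading term of the memorization depth is the one predicted by counting parameters modulo rescaling. We close with three questions that our arguments do not settle.
\smallbreak

\noindent{\bf (1) The second-order term.} We have shown that $0\le L_2(N,2)-N/8\le C\sqrt N$. The square root originates in Lemma \ref{lem:rep}. We do not know whether this difference is unbounded.
\smallbreak

\noindent{\bf (2) Between classification and interpolation.} For sets $\Y$ of $M$ arbitrary nonnegative values and fixed $w$, the worst-case depth is asymptotic to $N/(2w^2)$ when $2\le M=o(N)$ and to $N/w^2$ when $M=N$. For $M\sim\alpha N$ with $0<\alpha<1$, our results place the coefficient of $N/w^2$ between $\frac12$ and $\min\{1,\frac12+\alpha\}$. Its value remains open.
\smallbreak

\noindent{\bf (3) Size of the controls.} Our networks contract the data strongly and then use steep transitions. It would be interesting to know how small the parameters can be at nearly optimal depth, in terms of the separation of the data, and to compare the answer with the norm estimates of \cite{HZ}.

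\appendix
\section{}\label{app:digits}

\begin{proof}[Proof of Lemma \ref{lem:digits}]
Denote the map by $v\mapsto y_v$, and set $y_v=0$ for $v>n$. Let
\[
Q=5M,\qquad m=\Big\lceil\sqrt{n/\log_2Q}\Big\rceil,\qquad k=\lceil n/m\rceil,\qquad p=\lceil m\log_2Q\rceil.
\]
Write $v=am+b$ with $a\in\ii0{k-1}$ and $b\in\ii1m$, and encode the $a$-th group of labels by
\[
c_a=\sum_{j=1}^m(y_{am+j}+1)Q^{-j}.
\]
Then $0\le c_a\le M/(Q-1)\le\frac14$. We compose four maps, each realized at width $2$.

The first is $am+b\mapsto b+c_a$. It is affine on each of the $k$ intervals $[am+1,am+m]$, so its cost is at most $2k$ by Lemma \ref{lem:acc}.

The second is $b+c\mapsto Q^{b-1}c$, for $b\in\ii1m$ and $c\in[0,\frac14]$. Its cost is at most $2m$, again by Lemma \ref{lem:acc}. The current value now lies in $[0,2^p]$ and satisfies
\[
Q^{b-1}c_a\in\Z+\frac{y_v+1+\zeta}{Q},\qquad\text{where }\ \zeta=\sum_{j=b+1}^m(y_{am+j}+1)Q^{b-j}\in[0,\tfrac14].
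\]

The third is $Q\dist(\cdot,\Z)$, of cost at most $p+1$ by Lemma \ref{lem:tools}(c). Since $(y_v+1+\zeta)/Q<\frac12$, it returns $y_v+1+\zeta$.

The fourth rounds to the nearest element of $\ii1M$ and subtracts $1$. It returns $y_v$, at cost at most $4\lceil\sqrt M\rceil$ by Lemma \ref{lem:tools}(a).

The total cost is at most $2k+2m+p+1+4\lceil\sqrt M\rceil\le C(\sqrt{n\log M}+\sqrt M)$.
\end{proof}

\end{document}
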